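# ITERATIVE SCHEMES OF BOUNDED $q$-VARIATION FOR ACCRETIVE OPERATORS, AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $0\in Av$ for an accretive operator which has a zero and satisfies the range condition on a closed convex set. We construct an adaptive resolvent scheme which converges strongly in every superreflexive Banach space, with $q$-variation at most a constant multiple of the initial distance to the solutions. The exponent $q<\infty$ and the constant depend only on the space and its norm. The proof uses the recent fixed point theorem for reflexive spaces. If the modulus of convexity has power type $q$, a simple scheme between Halpern's and Mann's attains that exponent. For methods which work with inexact resolvent values, we show that the resulting exponent $\max\{2,p\}$ is optimal in $L^p[0,1]$, $1<p<\infty$, and that only superreflexive spaces admit a convergent method with uniformly bounded fluctuations for every equivalent norm.

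*2020 Mathematics Subject Classification.* Primary 47H06, 47J25; Secondary 46B07.

*Key words and phrases.* Accretive operator, resolvent, iterative scheme, strong convergence, $q$-variation, superreflexivity.

## 1. INTRODUCTION

Let $E$ be a real Banach space, let $A\subset E\times E$ be an accretive operator with $A^{-1}0\neq\emptyset$, and let $C$ be a closed convex set such that
$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA).\tag{1.1}$$
Write $J_r=(I+rA)^{-1}$. To solve $0\in Av$, Kamimura and Takahashi [11] proposed the schemes of Halpern's type and Mann's type
$$x_{n+1}=\alpha_nx+(1-\alpha_n)J_{r_n}x_n\tag{1.2}$$
and
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\tag{1.3}$$
where $x_0=x\in C$. Under geometric assumptions on $E$, they proved strong convergence of (1.2) and weak convergence of (1.3); see also Aoyama and Toyoda [1]. They observed further that, in any uniformly convex space, the metric projections of the iterates (1.3) onto $A^{-1}0$ converge strongly [11, Proposition 8]. Their argument also limits the number of times these projections can move by a given amount. However, the projections cannot be computed without knowing $A^{-1}0$.

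Such a limit is a natural measure of the quality of convergence, since neither scheme has a rate of convergence valid for all operators. This is seen from $Av=\tau v$ on the line with small $\tau$; see also Neumann [15]. Quantitative work on (1.2) has therefore concentrated on the weaker notion of a rate of metastability. Such rates were found by Pinto [17] in Hilbert spaces, and by Kohlenbach [12], using Kohlenbach and Sipoş [13], in spaces which are uniformly convex and uniformly smooth.

Bounds on the variation are available in two special settings. The method of Solodov and Svaiter [19] has bounded quadratic variation in Hilbert spaces. Avigad and Rute [3] proved variation inequalities for linear ergodic averages in uniformly convex spaces of power type. The projection method of Matsushita and Takahashi [14] converges strongly in smooth uniformly convex spaces, but each step uses a whole set of approximate fixed points.

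In this paper, we ask in which spaces a sequence computed from finitely many resolvent values per step can behave like the projections above. Put $d=\operatorname{dist}(x,A^{-1}0)$. In Section 3, we construct a single scheme whose outputs, in every superreflexive space, converge to a zero and satisfy
$$\sum_k\|y_{n_k}-y_{n_{k-1}}\|^q\le (Md)^q\qquad\text{for all }n_0<n_1<\cdots.\tag{1.4}$$
The finite numbers $q$ and $M$ depend only on $E$ and its norm, which need not be smooth or strictly convex. They are obtained by compactness and are not explicit. This section, and the implications in Theorem 10 which follow from it, rely on the fixed point theorem of the preprint [16]. In Section 4, we give an elementary scheme with explicit constants for norms whose modulus of convexity has power type $q$. Both schemes tolerate errors in the resolvents.

In Section 5, we prove lower bounds for deterministic methods which tolerate such errors. Superreflexivity is necessary if fluctuations are to be bounded for every equivalent norm. It is already necessary for the given norm if the method has prescribed bounds on its parameters and a uniform rate for its residual. Thus (1.4) is a counterpart, for accretive operators, of Pisier's martingale characterization of superreflexivity [18]. We also find the optimal exponent in $L^p[0,1]$. Finally, for methods which form only convex combinations, we show that renormings of $\ell^2$ can require arbitrarily large exponents.

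## 2. PRELIMINARIES

We write $\mathbb N=\{0,1,2,\dots\}$. A *problem* in $E$ is a triple $(A,C,x)$, where $A$ is accretive, $A^{-1}0\ne\emptyset$, $C$ is a closed convex set satisfying (1.1), and $x\in C$. We always put $d=\operatorname{dist}(x,A^{-1}0)$.

Each $J_r$ is nonexpansive, maps $C$ into itself and has fixed point set $A^{-1}0$. In particular, $\|y-J_ry\|\le2\operatorname{dist}(y,A^{-1}0)$ for $y\in C$. For $0<s\le r$, the resolvent identity $J_ry=J_s\big(\tfrac sry+(1-\tfrac sr)J_ry\big)$ gives
$$\|J_sy-J_ry\|\le\|y-J_ry\|\tag{2.1}$$
and
$$\|J_sJ_ry-J_ry\|\le\frac sr\,\|y-J_ry\|.\tag{2.2}$$

Let $T:C\to C$ be nonexpansive and let $0\le\beta\le1$. Then $A=\beta(I-T)$, with domain $C$, is accretive and satisfies (1.1). Indeed, $J_rv$ is the fixed point of the strict contraction $y\mapsto(v+r\beta Ty)/(1+r\beta)$. Hence $J_r$ preserves every closed convex $T$-invariant subset of $C$. Since $A$ is $2$-Lipschitzian and $AJ_1y=y-J_1y$, we have
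$$\|Ay\|\le3\|y-J_1y\|.\tag{2.3}$$

The *$q$-variation* of a sequence $\{y_n\}$ is
$$V_q(\{y_n\})=\sup\Big(\sum_{k=1}^L\|y_{n_k}-y_{n_{k-1}}\|^q\Big)^{1/q},$$
where the supremum is taken over all $L$ and all $n_0<\dots<n_L$. The sequence has $L$ *$\varepsilon$-fluctuations* if there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_L<n_L$ with $\|y_{m_k}-y_{n_k}\|\ge\varepsilon$ for every $k$. In that case $L\le(V_q(\{y_n\})/\varepsilon)^q$. A sequence of finite $q$-variation is therefore Cauchy.

A normed space $X$ is *finitely representable* in $E$ if each of its finite-dimensional subspaces embeds linearly into $E$ with distortion arbitrarily close to $1$. The space $E$ is *superreflexive* if every Banach space finitely representable in it is reflexive. Every ultrapower of such a space is reflexive. Superreflexivity is preserved by equivalent norms and by adding a finite-dimensional summand. It holds exactly when $E$ has an equivalent uniformly convex norm; see [18].

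## 3. AN ITERATIVE SCHEME IN SUPERREFLEXIVE SPACES

In this section, we prove the main theorem. We use the following result.

**Theorem 1** (OpenAI [16]). *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

We apply it only in an ultrapower of $E$. If $E$ is uniformly nonsquare, for instance uniformly convex or uniformly smooth, its ultrapowers are uniformly nonsquare. In that case the theorem of García-Falset, Llorens-Fuster and Mazcuñán-Navarro [9] suffices.

Consider the countably many pairs $(j,a)$, where $j\ge1$ is an integer and $a$ is a finitely supported rational probability vector on $\mathbb N$. Fix a sequence $(j_k,a_k)_{k\ge1}$ of such pairs with the following properties:

- every pair occurs infinitely often;
- $j_k\le k$, and $a_k=(a_{k,l})_l$ is supported in $\{0,\dots,k-1\}$.

To obtain one, take any sequence with the first property and replace the terms which violate the second by $(1,(1,0,0,\dots))$.

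Given a problem and $\lambda>0$, a *$\lambda$-chain of length $m\ge0$* consists of points $w_0,\dots,w_m\in C$ and positive numbers $t_1,\dots,t_m$, with $t_{k+1}\ge2t_k$, such that
$$\|w_0-J_{t_k}w_0\|\le3\lambda,\qquad\|w_{k-1}-J_{t_k}w_{k-1}\|\ge\frac\lambda2\tag{3.1}$$
and
$$\Big\|w_k-J_{t_{j_k}}\Big(\sum_{l<k}a_{k,l}w_l\Big)\Big\|\le2^{-k}\lambda\tag{3.2}$$
for $1\le k\le m$. These conditions give $\|w_k-w_0\|\le\max_{l<k}\|w_l-w_0\|+4\lambda$, and hence
$$\|w_k-w_0\|\le4k\lambda.\tag{3.3}$$

The next lemma is the key step. Ultraproducts were used to obtain uniform metastability by Avigad and Iovino [2]. The weighted sum in the proof follows an idea of Bruck [6].

**Lemma 2.** *Let $E$ be superreflexive. There is an integer $N\ge1$ such that, for every problem in $E$ and every $\lambda>0$, each $\lambda$-chain has length at most $N$.*

*Proof.* Suppose not. Initial segments of chains are chains, so for each $m\ge1$ there is a problem with a chain of length $m$. Apply the change of variables $y\mapsto(y-w_0)/\lambda$ to the $m$th chain. We obtain a convex set $C_m$, points $w_{m,k}\in C_m$ with $w_{m,0}=0$, and nonexpansive mappings $S_{m,k}:C_m\to C_m$ corresponding to $J_{t_k}$, for $k\le m$.

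Let $\tilde E$ be the ultrapower of $E$ along a free ultrafilter on the positive integers. Let $\tilde C$ be the closure of the set of classes of bounded sequences $(y_m)$ with $y_m\in C_m$. It is convex. By (3.3), the sequence $(w_{m,k})_{m\ge k}$ defines a point $w_k\in\tilde C$. Since $\|S_{m,k}0\|\le3$, the mappings $(S_{m,k})_{m\ge k}$ induce a nonexpansive mapping $S_k:\tilde C\to\tilde C$. From (3.1) and (3.2), we have $\|S_k0\|\le3$ and
$$\|w_{k-1}-S_kw_{k-1}\|\ge\frac12,\qquad\Big\|w_k-S_{j_k}\Big(\sum_{l<k}a_{k,l}w_l\Big)\Big\|\le2^{-k}\tag{3.4}$$
for all $k\ge1$. From (2.1) and (2.2), we have
$$\|S_jy-S_ky\|\le\|y-S_ky\|,\qquad\|S_jS_k0-S_k0\|\le3\cdot2^{j-k}\tag{3.5}$$
for $j\le k$ and $y\in\tilde C$.

We first show that $\{w_k\}$ is bounded. The function $f(y)=\limsup_k\|y-S_k0\|$ is convex and $1$-Lipschitzian. By (3.5), it satisfies $f(S_jy)\le f(y)$. Thus (3.4) yields
$$f(w_k)\le\max_{l<k}f(w_l)+2^{-k}.$$
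Since $f(w_0)\le3$, we obtain $f(w_k)\le4$ and $\|w_k\|\le7$.

Let $W$ be the closure of $\{w_k:k\in\mathbb N\}$, and let $K$ be its closed convex hull. Every pair $(j,a)$ occurs infinitely often, so (3.4) shows that $S_j$ maps each rational convex combination of the $w_k$ into $W$. By continuity, $S_jK\subset W$ for all $j$. Therefore $\sum_{j\ge1}2^{-j}S_j$ is a nonexpansive self-mapping of the bounded set $K$. As $\tilde E$ is reflexive, Theorem 1 gives a fixed point $z\in K$ of this mapping.

Put $b_k=\|z-S_kz\|$ and $b=\sup_kb_k<\infty$. By (3.5), $\|S_jz-S_kz\|$ is at most $b_k$ for $j<k$, and at most $b$ for $j>k$. Hence
$$b_k\le\sum_{j\ne k}2^{-j}\|S_jz-S_kz\|\le(1-2^{1-k})b_k+2^{-k}b.$$
This gives $b_k\le b/2$ for all $k$, and so $b=0$. In particular, $z=S_1z\in W$. Choose $k$ with $\|w_k-z\|<1/4$. Since $S_{k+1}z=z$, we get $\|w_k-S_{k+1}w_k\|<1/2$, which contradicts (3.4). $\square$

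We now define the scheme. It builds one chain at each scale $2^{-i}$. As in the priority arguments of computability theory, a change at one scale cancels the work at all finer scales.

Fix an error level $\eta\ge0$ and put $\eta_n=2^{-n-1}\eta$. In round $n$, each resolvent value may be replaced by any point of $C$ within distance $\eta_n$ of it. For every $i\in\mathbb Z$, we keep a finite list
$$L_i=(w_0,\dots,w_m;\,t_1,\dots,t_m).$$
Its last point is called the *anchor* $u_i$. Initially, every list is $(x)$. Round $n\in\mathbb N$ has three steps.

1. For each distinct anchor $u$, compute a value $\hat Ju$ of $J_{2^n}u$. Let $x_n$ be the common value of $u_i$ for all large $i$. The output is $y_n=\hat Jx_n$.
2. For every $i$ with $2^{-i}\ge2\eta_n$, test whether $\|u_i-\hat Ju_i\|\le2^{-i}$. If all tests succeed, the round ends.
3. Otherwise, let $i$ be the least index whose test fails, and write $L_i=(w_0,\dots,w_{k-1};t_1,\dots,t_{k-1})$. Append $t_k=2^n$ and a value $w_k$ of $J_{t_{j_k}}(\sum_{l<k}a_{k,l}w_l)$. Replace every list of index greater than $i$ by $(w_k)$. We then say that the round has *level* $i$.

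At all times, the first point of $L_i$ is $u_{i-1}$. At the start of round $n$, at most $n$ lists have more than one point, and $u_i=x$ for all sufficiently negative $i$. Thus $x_n$ and the least failing index are well defined. Round $n$ uses at most $n+2$ resolvent values. The scheme involves neither $d$ nor any constant of $E$.

**Theorem 3.** *Let $E$ be a superreflexive Banach space. There are finite numbers $q\ge2$ and $M$, depending only on $E$ and its norm, such that for every problem in $E$ and every $\eta\ge0$ the outputs of this scheme satisfy*
$$V_q(\{y_n\})\le M(d+\eta)\tag{3.6}$$
*and*
$$\|y_n-J_1y_n\|\le3\cdot2^{-n}(d+\eta),\qquad n\in\mathbb N.\tag{3.7}$$
*In particular, $\{y_n\}$ converges strongly to an element of $A^{-1}0$.*

*Proof.* Put $\Delta=d+\eta$. If $\Delta=0$, then $y_n=x\in A^{-1}0$ for all $n$. So we assume $\Delta>0$. Let $N$ be as in Lemma 2.

We first show that $L_i$ is always a $2^{-i}$-chain. Its entries are appended in different rounds, so $t_{k+1}\ge2t_k$. Suppose that its $k$th entry is appended in round $n$. The first entry was appended at least $k-1$ rounds earlier, and the index $i$ was tested then. Hence $\eta_n\le2^{-k}2^{-i}$, which gives (3.2). In round $n$, the test at $i$ fails for $u_i=w_{k-1}$, while the test at $i-1$ succeeds for $u_{i-1}=w_0$. Since $\eta_n\le2^{-i}/2$, both inequalities in (3.1) follow.

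By Lemma 2 and (3.3), we always have $\|u_i-u_{i-1}\|\le4N2^{-i}$. Summing over the indices greater than $i$, we obtain
$$\|x_n-u_i\|\le4N2^{-i}\tag{3.8}$$
at the start of round $n$.

Next we count the rounds of each level. Choose $i_0\in\mathbb Z$ with
$$4\Delta\le2^{-i_0}<8\Delta.$$
No round has level at most $i_0$. Indeed, in the first round with a level $i\le i_0$, we would have $u_i=x$ and $\|x-J_{2^n}x\|>2^{-i}/2\ge2d$, which is impossible.

Let $\nu_i$ be the number of rounds of level at most $i$. During any stretch of rounds containing no round of level less than $i$, the list $L_i$ can only grow. Such a stretch therefore contains at most $N$ rounds of level $i$. Thus $\nu_i\le\nu_{i-1}+N(\nu_{i-1}+1)$, and induction gives
$$\nu_i+1\le(N+1)^{i-i_0},\qquad i\ge i_0.$$

Call a round *$i$-quiet* if the index $i$ is tested and all tests of index at most $i$ succeed. Since $\eta\le2^{-i_0}$, the index $i\ge i_0$ is tested in every round $n\ge i-i_0$. So every round is $i_0$-quiet, and the number of rounds which are not $i$-quiet is at most
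$$\nu_i+i-i_0\le2(N+1)^{i-i_0}.\tag{3.9}$$
If round $n$ is $i$-quiet, then (3.8) gives
$$\|y_n-u_i\|\le\|\hat Jx_n-\hat Ju_i\|+\|\hat Ju_i-u_i\|\le\|x_n-u_i\|+2\eta_n+2^{-i}\le(4N+2)2^{-i}.$$
The anchor $u_i$ does not change in such a round. Putting $B=8N+4$, we conclude that $\|y_m-y_n\|\le B2^{-i}$ whenever all rounds from $m$ to $n$ are $i$-quiet.

Now let $n_0<\dots<n_L$. Every nonzero increment $\|y_{n_k}-y_{n_{k-1}}\|$ lies in $(B2^{-i},B2^{1-i}]$ for some $i>i_0$. The interval $[n_{k-1},n_k]$ then contains a round which is not $i$-quiet. Each round belongs to at most two of these intervals. By (3.9), at most $4(N+1)^{i-i_0}$ increments correspond to a given $i$. Define $q$ by $2^q=2(N+1)$. Then $q\ge2$ and
$$\sum_{k=1}^L\|y_{n_k}-y_{n_{k-1}}\|^q\le4(2B2^{-i_0})^q\sum_{l\ge1}\Big(\frac{N+1}{2^q}\Big)^l\le4(16B\Delta)^q.$$
This proves (3.6) with $M=32B$.

Finally, let $z\in A^{-1}0$. At most one new point is stored in each round. By induction, all points stored before round $n$ lie within $\|x-z\|+\sum_{m<n}\eta_m$ of $z$. Hence $\|x_n-J_{2^n}x_n\|\le2\Delta$. From (2.2), we get
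$$\|y_n-J_1y_n\|\le2\eta_n+2^{1-n}\Delta\le3\cdot2^{-n}\Delta,$$
which is (3.7). By (3.6), the sequence $\{y_n\}$ converges strongly. By (3.7), its limit is a fixed point of $J_1$. $\square$

We obtain the following two consequences.

**Corollary 4.** *Under the assumptions of Theorem 3, let $\varepsilon>0$ and $L=\lfloor(M(d+\eta)/\varepsilon)^q\rfloor$. Then $\{y_n\}$ has at most $L$ $\varepsilon$-fluctuations. Moreover, let $g:\mathbb N\to\mathbb N$ and $\tilde g(n)=n+g(n)$. There is $n\le\tilde g^{\,L}(0)$, where $\tilde g^{\,L}$ is the $L$th iterate, such that $\|y_i-y_j\|<\varepsilon$ for all $i,j\in[n,n+g(n)]$.*

*Proof.* The first assertion follows from (3.6). It implies that one of the $L+1$ intervals $[\tilde g^{\,k}(0),\tilde g^{\,k+1}(0)]$, $0\le k\le L$, contains no $\varepsilon$-fluctuation. $\square$

**Corollary 5.** *Let $C$ be a closed convex subset of a superreflexive space, let $T:C\to C$ be nonexpansive with fixed point set $F(T)\neq\emptyset$, let $x\in C$ and let $\eta>0$. For $A=I-T$, the scheme can be carried out with finitely many values of $T$ in each round. Its outputs converge strongly to a fixed point and satisfy (3.6) with $d=\operatorname{dist}(x,F(T))$.*

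*Proof.* Each resolvent value is the fixed point of a strict contraction of $C$ with known constant. Finitely many Picard steps give it to within $\eta_n$. $\square$

## 4. A SCHEME BETWEEN HALPERN'S TYPE AND MANN'S TYPE

In this section, we assume that there are $q\ge2$ and $c>0$ such that
$$\Big\|\frac{u+v}2\Big\|^q\le\frac12\|u\|^q+\frac12\|v\|^q-c\|u-v\|^q,\qquad u,v\in E.\tag{4.1}$$
This holds exactly when the modulus of convexity has power type $q$; see Xu [20].

The scheme (1.2) averages $J_{r_n}x_n$ with the first iterate, and (1.3) averages it with the last. We let the scheme choose which iterate to use. Put $x_0=x$ and $s_0=0$, and define
$$\begin{cases}
y_n\in C,\quad\|y_n-J_{r_n}x_n\|\le\eta_n,\\[2pt]
s_{n+1}=\max_{0\le m\le n}\{s_m+\|x_m-y_n\|^q\},\\[2pt]
x_{n+1}=\frac12x_{m(n)}+\frac12y_n,
\end{cases}\tag{4.2}$$
where $m(n)$ is an index at which the maximum is attained. Each step uses one resolvent value.

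**Theorem 6.** *Let $E$ satisfy (4.1), and let $(A,C,x)$ be a problem in $E$. Assume that $r_n>0$, $\limsup_nr_n>0$, $\eta_n\ge0$ and $\eta=\sum_n\eta_n<\infty$. Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (4.2) converge strongly to the same element of $A^{-1}0$, and*
$$\max\{V_q(\{x_n\})^q,\;V_q(\{y_n\})^q\}\le\frac{2^{q+1}}c(d+\eta)^q.$$

*Proof.* The sequence $\{s_n\}$ is nondecreasing. Let $z\in A^{-1}0$ and $\Delta_n=\|x-z\|+\sum_{k<n}\eta_k$. We show by induction that
$$\|x_n-z\|^q\le\Delta_n^q-cs_n.\tag{4.3}$$
This is clear for $n=0$. Assume it for all indices up to $n$, and put $m=m(n)$. We have $\|y_n-z\|\le\|x_n-z\|+\eta_n$ and $\|x_n-z\|\le\Delta_n$. Since $(t+\eta_n)^q-t^q$ is nondecreasing for $t\ge0$,
$$\|y_n-z\|^q\le\|x_n-z\|^q+\Delta_{n+1}^q-\Delta_n^q\le\Delta_{n+1}^q-cs_n\le\Delta_{n+1}^q-cs_m.$$
Also $\|x_m-z\|^q\le\Delta_{n+1}^q-cs_m$. Hence (4.1) gives
$$\|x_{n+1}-z\|^q\le\Delta_{n+1}^q-cs_m-c\|x_m-y_n\|^q=\Delta_{n+1}^q-cs_{n+1}.$$
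This proves (4.3). Taking the infimum over $z$, we obtain $s:=\lim_ns_n\le(d+\eta)^q/c$.

By the definition of $s_{n+1}$,
$$\|x_m-y_n\|^q\le s_{n+1}-s_m,\qquad m\le n.\tag{4.4}$$
The triangle inequality now shows that $\|x_m-x_n\|^q$ and $\|y_m-y_n\|^q$ are at most $2^q(s_{n+1}-s_m)$. If $n_0<\dots<n_L$, then
$$\sum_{k=1}^L(s_{n_k+1}-s_{n_{k-1}})\le2s,$$
because each difference $s_{l+1}-s_l$ is counted at most twice. This proves the variation bounds.

Both sequences therefore converge, and by (4.4) they have the same limit. Choose $r>0$ such that $r_n\ge r$ for infinitely many $n$. Along these indices, (2.1) gives
$$\|x_n-J_rx_n\|\le2\|x_n-J_{r_n}x_n\|\le2\|x_n-y_n\|+2\eta_n\to0.$$
So the limit belongs to $A^{-1}0$. $\square$

In $L^p$, inequality (4.1) holds with $(q,c)=(p,2^{-p})$ for $p\ge2$, and with $(q,c)=(2,(p-1)/4)$ for $1<p\le2$; see Ball, Carlen and Lieb [5]. This gives the following result.

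**Corollary 7.** *Let $E=L^p$, $1<p<\infty$, and take $q=\max\{2,p\}$ in (4.2). Under the assumptions of Theorem 6,*
$$V_p(\{y_n\})^p\le2\cdot4^p(d+\eta)^p\quad(p\ge2),\qquad V_2(\{y_n\})^2\le\frac{32}{p-1}(d+\eta)^2\quad(p\le2).$$

## 5. NECESSITY OF SUPERREFLEXIVITY AND OPTIMAL EXPONENTS

In this section, we prove lower bounds for general methods. A *method* on $E$ is given $C$ and $x$, and works in rounds $n\in\mathbb N$. In each round it makes finitely many *queries* $(v,r,\sigma)$, where $v\in C$ and $r,\sigma>0$. An *admissible answer* is any point of $C$ within $\sigma$ of $J_rv$. The method then outputs a point $y_n\in C$. Its choices may be arbitrary functions of $C$, $x$ and the earlier answers. A *run* is its execution on a problem with some choice of admissible answers. We use the following terms.

- A method is *convergent* if the outputs of every run converge strongly to a zero of $A$.
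- It is *regular* if there are positive numbers $\rho_n,\sigma_n,\gamma_n$, with $\gamma_n\to0$, such that in every run with $d\le1$ the queries of round $n$ satisfy $r\le\rho_n$ and $\sigma\ge\sigma_n$, and $\|y_n-J_1y_n\|\le\gamma_n$.
- It has *bounded fluctuations* if, for each $\varepsilon>0$, the number of $\varepsilon$-fluctuations of the outputs is bounded over all runs with $d\le1$.

The tolerances may be as small as the method wishes, but they are positive. We make no claim about methods which rely on exact values.

Let $(X,|\cdot|)$ be a finite-dimensional normed space. A *tree of depth $L$ and gap $\varepsilon$* in $X$ consists of a compact convex subset $C$ of the unit ball with $0\in C$, and nonexpansive retractions $R_s$ of $C$ onto sets $F_s$. Here $s$ runs over the binary words of length at most $L$, and for words of length less than $L$ we require
$$F_{s0}\cup F_{s1}\subset F_s,\qquad\operatorname{dist}(F_{s0},F_{s1})\ge2\varepsilon.$$
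We need two lemmas.

**Lemma 8.** *Let $X$ have a tree of depth $L$ and gap $\varepsilon$, and consider a method on $E$. Assume one of the following:*

(i) *$X$ is isometric to a subspace of $E$, and the method is convergent;*

(ii) *$X$ is finitely representable in $E$, and the method is regular.*

*Then, for every $0<\varepsilon'<\varepsilon$, some run with $d\le1$ has $L$ $\varepsilon'$-fluctuations.*

*Proof.* Fix $0<\delta<1/2$ with $(1-\delta)(\varepsilon-7\delta)\ge\varepsilon'$. For a number $\theta\in[1-\delta,1]$ specified below, identify $X$ with a subspace of $E$ so that $\theta|v|\le\|v\|\le|v|$. In case (i), take $\theta=1$. Each $\theta R_s$ is then a $\|\cdot\|$-nonexpansive self-mapping of $C$. Distances to sets in this proof are measured in $|\cdot|$.

We shall choose words $s_0=\emptyset,s_1,\dots,s_L$, each extending the preceding one by a letter. We shall also choose numbers $\beta_0=1$ and $0<\beta_k\le\beta_{k-1}/2$, and rounds $0=n_0<n_1<\dots<n_L$. Put $A_0=0$ on $C$ and
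$$A_k=\sum_{j=1}^k\beta_j(I-\theta R_{s_j}).$$
By Section 2 and Brouwer's theorem, $(A_k,C,0)$ is a problem with $d\le1$. Give the method $C$ and $x=0$. Answer round $0$ with the exact resolvents of $A_0$, and the rounds $n_{k-1}<n\le n_k$ with those of $A_k$. For $1\le k\le L$, we require:

(a) $\operatorname{dist}(y_{n_{k-1}},F_{s_k})\ge\varepsilon$;

(b) $4\beta_kr\le\sigma$ for every query made up to round $n_{k-1}$;

(c) $\|y_{n_k}-J_1^{A_k}y_{n_k}\|\le\delta\beta_k$ and $1-\theta\le\delta\beta_k$.

For $j<k$, we have $\|A_ky-A_jy\|\le4\beta_{j+1}$ on $C$. If $y=J_r^{A_j}v$, then $y=J_r^{A_k}(v+r(A_ky-A_jy))$, and so
$$\|J_r^{A_j}v-J_r^{A_k}v\|\le4\beta_{j+1}r.$$
Thus (b) makes all earlier answers admissible for $A_k$. Continuing with the exact resolvents of $A_k$ gives a run on $(A_k,C,0)$.

The choices can be made as follows. By the gap condition, one of the two extensions of $s_{k-1}$ satisfies (a). In case (i), choose $\beta_k$ after round $n_{k-1}$ so that (b) holds. Convergence of the run for $A_k$ then gives $n_k$ satisfying (c).

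In case (ii), choose all $\beta_k$ and $n_k$ in advance, recursively, so that
$$4\beta_k\rho_n\le\sigma_n\quad(n\le n_{k-1}),\qquad\gamma_{n_k}\le\delta\beta_k.$$
Only then choose $\theta=1-\delta\beta_L$ and the embedding of $X$. Conditions (b) and (c) follow from regularity.

Now put $y=y_{n_k}$ and $z=R_{s_k}y$. The point $z$ is fixed by $R_{s_j}$ for every $j\le k$. Therefore
$$\Big|\sum_{j=1}^k\beta_j(y-R_{s_j}y)\Big|\ge\sum_{j=1}^k\beta_j|y-z|-\sum_{j=1}^{k-1}\beta_j|R_{s_j}y-z|\ge\beta_k|y-z|.$$
By (2.3) and (c), the left side is at most
$$|A_ky|+1-\theta\le2\|A_ky\|+1-\theta\le7\delta\beta_k.$$
Hence $\operatorname{dist}(y_{n_k},F_{s_k})\le7\delta$. Together with (a), this gives
$$\|y_{n_k}-y_{n_{k-1}}\|\ge\theta(\varepsilon-7\delta)\ge\varepsilon'$$
for $1\le k\le L$. The run for $A_L$ has the required fluctuations. $\square$

**Lemma 9** (Brunel and Sucheston [7, 8]). *If $E$ is not superreflexive, there is a Banach space finitely representable in $E$ with a basis $e_1,e_2,\dots$ such that*
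$$\Big|\sum_ia_ie_{\pi(i)}\Big|\le\Big|\sum_ia_ie_i\Big|$$
*for all finitely supported scalars $(a_i)$ and all nondecreasing mappings $\pi$ of the indices.*

These are their equal signs additive bases. The inequality expresses that such a basis is subadditive and invariant under spreading. We can now prove the characterization.

**Theorem 10.** *For a real Banach space $E$, the following are equivalent.*

(1) *$E$ is superreflexive.*

(2) *For the given norm, there is a regular method on $E$ with bounded fluctuations.*

(3) *For every equivalent norm, there is a convergent method on $E$ with bounded fluctuations.*

*Proof.* Assume (1). By Theorem 3, the scheme of Section 3 with $\eta=1$ is convergent and has bounded fluctuations. It is regular with $\rho_n=2^n$, $\sigma_n=2^{-n-1}$ and $\gamma_n=6\cdot2^{-n}$. This holds for every equivalent norm, so (2) and (3) follow.

Assume that $E$ is not superreflexive. Take the basis of Lemma 9, scaled so that $|e_1-e_2|=1$. Given $L$, let $X$ be the span of $e_1,\dots,e_{2^L}$, and let $S$ be their convex hull. Bisect $\{1,\dots,2^L\}$ repeatedly into intervals $I_s$, and let $\pi_s$ be the nearest point mapping onto $I_s$. The linear mapping $e_i\mapsto e_{\pi_s(i)}$ is a nonexpansive retraction of $S$ onto the face spanned by $\{e_i:i\in I_s\}$.

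A nondecreasing mapping which sends $I_{s0}$ to $1$ and $I_{s1}$ to $2$ shows that the corresponding faces are at distance at least $1$. Lemma 9 also gives $|e_i-e_1|\le1$. Translating by $-e_1$, we obtain a tree of depth $L$ and gap $1/2$. By Lemma 8(ii), no regular method has a bounded number of $1/4$-fluctuations. Thus (2) fails.

To disprove (3), we place trees of all depths in one equivalent norm. No closed subspace of finite codimension in $E$ is superreflexive. So we can choose inductively closed finite-codimensional subspaces $E=Z_0\supset Z_1\supset\cdots$ and finite-dimensional subspaces $X_L\subset Z_{L-1}$ with these properties:

- $X_L$ has a norm $|\cdot|_L$, with $\|v\|\le|v|_L\le2\|v\|$, in which it has a tree of depth $L$ and gap $1/2$;
- $\|v\|\le2\|v+z\|$ for $v\in X_1+\dots+X_L$ and $z\in Z_L$.

For the second property, intersect $Z_{L-1}$ with the kernels of finitely many norm one functionals which norm $X_1+\dots+X_L$ up to a factor $2$.

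On the linear span of all the $X_L$, the natural projection $P_L$ onto $X_L$ has norm at most $4$. For each $f$ in the dual unit ball of $(X_L,|\cdot|_L)$, extend $f\circ P_L$ to a functional $\hat f\in E^*$ of norm at most $8$. Then
$$\|v\|'=\max\Big\{\|v\|,\ \sup_{L,f}|\hat f(v)|\Big\}$$
is an equivalent norm on $E$ which agrees with $|\cdot|_L$ on each $X_L$. By Lemma 8(i), no convergent method has bounded fluctuations for this norm. $\square$

Next we show that the scheme (4.2) is optimal in $L^p$ up to a constant factor.

**Theorem 11.** *Let $1<p<\infty$, $q=\max\{2,p\}$ and $0<\varepsilon<1$. Every convergent method on $L^p[0,1]$ has a run with $d\le1$ which has at least $\varepsilon^{-q}-1$ $\varepsilon$-fluctuations. There is one convergent method for which, for every $\varepsilon$, all such runs have at most $M_p\varepsilon^{-q}$, where $M_p$ depends only on $p$.*

*Proof.* The second assertion follows from Corollary 7 with $r_n=1$ and $\eta_n=2^{-n-1}$.

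For the first, let $L$ be the largest integer less than $\varepsilon^{-q}$. The space $L^p[0,1]$ contains $\ell_q^L$ isometrically: use disjointly supported functions if $p\ge2$, and independent Gaussian variables if $p<2$. Let $C=L^{-1/q}[-1,1]^L$. For a word $s$ of length $k$, let $R_s$ replace the first $k$ coordinates by $\pm L^{-1/q}$, with signs prescribed by $s$. This is a tree of depth $L$ and gap $L^{-1/q}>\varepsilon$. Now apply Lemma 8(i). $\square$

Finally, call a method *averaging* if all its query points and outputs lie in the convex hull of $x$ and the answers already received. The schemes (1.2), (1.3), (4.2) and that of Section 3 are of this kind. For such methods, the exponent in Theorem 3 must depend on the norm, and not only on the isomorphism class of the space. The example is related to the estimates for bases in superreflexive spaces studied by James [10].

**Proposition 12.** *For every $2<p<\infty$, there are an equivalent norm on $\ell^2$ and a number $\kappa>0$ with the following property. For each $L\ge1$, every convergent averaging method has a run with $d\le1$ which has $L$ fluctuations of size $\kappa L^{-1/p}$. In particular, for $q<p$, the $q$-variation is unbounded over its runs with $d\le1$.*

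*Proof.* Put $\alpha=1-2/p$. Let $H$ be the closed real linear span of the functions $h_j(t)=e^{ijt}$, $j\ge1$, in $L^2((-\pi,\pi),|t|^\alpha dt)$. It is a separable real Hilbert space. By Babenko's theorem [4], the trigonometric system in its natural order is a basis of this weighted space for $0<\alpha<1$. Hence $\{h_j\}$ is a basis of $H$.

All $h_j$ have the same norm. From $|h_1(t)+\dots+h_k(t)|\le\min\{k,\pi/|t|\}$, we get
$$\|h_1+\dots+h_k\|_H^2=O(k^{1-\alpha})=O(k^{2/p}).$$
Let $Q_k$ delete the first $k$ coordinates, and give $H$ the equivalent norm $\|v\|=\sup_{k\ge0}\|Q_kv\|_H$. Each $Q_k$ is nonexpansive for this norm. Choose $b$ such that all coordinate functionals have norm at most $b$, and $\|h_1+\dots+h_k\|\le bk^{1/p}$ for all $k$.

Given $L$, put $z_0=0$ and
$$z_k=\frac{h_1+\dots+h_k}{bL^{1/p}},\qquad C_k=\operatorname{co}\{z_0,\dots,z_k\},\qquad C=C_L.$$
Then $C$ lies in the unit ball. The mapping $R_kv=z_k+Q_kv$ satisfies $R_kz_l=z_{\max\{k,l\}}$. So it is a nonexpansive retraction of $C$ onto $F_k=\operatorname{co}\{z_k,\dots,z_L\}$.

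Repeat the proof of Lemma 8(i) with $R_k$ in place of $R_{s_k}$. The branching of the tree was used only to obtain (a), and we verify (a) directly. The mappings $R_1,\dots,R_k$ preserve $C_k$, and hence so do the resolvents of $A_k$. Since the method is averaging, all answers and outputs up to round $n_k$ lie in $C_k$. The $k$th coordinate is $0$ on $C_{k-1}$ and equals $b^{-1}L^{-1/p}$ on $F_k$. Thus (a) holds with $\varepsilon=b^{-2}L^{-1/p}$, and we may take $\kappa=b^{-2}/2$. $\square$
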